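# HoldMinHash – One-Pass Signatures Proportional to Weighted Jaccard Similarity in Near-Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted minwise hashing algorithms such as BagMinHash need the final weight of every element. If a bag arrives as a stream of single occurrences, this means keeping one counter per distinct element. HoldMinHash avoids that table. For any fixed β < 1, it computes in one pass m independent signature components that match between two streams with probability exactly βJ, where J is the weighted Jaccard similarity. Its expected memory per component is polylogarithmic for raw counts and for every nondecreasing subadditive weighting of the counts.

More generally, let the weight be any nondecreasing function g of a count bounded by U, with g(0) = 0 < g(1). For sufficiently large universes we determine the required memory up to polylogarithmic factors. It is m·max_{s,v} (g(v+s) − g(v))/g(s) for every fixed 0 < β < 1, and m·g(U)/g(1) for β = 1. The results assume insertion-only streams with distinct identifiers and an ideal hash function. Memory means the state kept between arrivals.

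## 1 Introduction

Two bags with weight functions $w_A,w_B$ on a universe $D$ are commonly compared by their weighted Jaccard similarity

$$J=\frac{\sum_{d}\min(w_A(d),w_B(d))}{\sum_{d}\max(w_A(d),w_B(d))}.$$

Minwise hashing [2] and its weighted extensions replace a bag by a signature of $m$ independent components, each of which agrees between two bags with probability $J$. Comparison then needs only equality tests, so the components can also serve as keys of a search index.

Consistent weighted sampling [14, 17] handles real weights. BagMinHash [8] generates all components together from Poisson processes, which is much faster for large inputs, and DartMinHash [5] reduces the time further. All these methods are given each element together with its weight. In many uses, however, the weight is a function of how often the element occurs in a text, a sequencing run or a packet trace. For sets, repetitions are harmless and $m$ registers suffice. For bags, the table of counts can be far larger than the signature. We ask when that table can be avoided without giving up an exact collision law.

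### 1.1 Hashing and Sampling on Unaggregated Streams

For raw counts, $J$ can be estimated from sketches for the $\ell_1$ distance [13], but these are not compared by equality tests. Quantized Cauchy projections [7] are compared in that way. Their collision probability, however, depends on the $\ell_1$ distance instead of $J$ and stays positive for disjoint bags. HistoSketch [21] was designed for streaming histograms, but its hash turned out to measure a different similarity [9].

The closest techniques come from sampling. Sample and hold [10, 12] starts counting an element at a random occurrence. Cohen and Geri [6] sample approximately according to concave sublinear functions of the counts. Pettie and Wang [18] sample exactly, with two words of memory, when the function is the Laplace exponent of a nonnegative Lévy process. These results control the sample drawn from one stream. A signature must also control the joint law of the samples from two streams.

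We know of no earlier small-memory streaming signature whose collision probability is a positive multiple of $J$, even for raw counts.

### 1.2 Results

Let an element that occurs $x\le U$ times have weight $g(x)$, where $U\ge2$, $g$ is nondecreasing, and $g(0)=0<g(1)$. Define

$$K=\max_{s\ge1,\ v\ge 0,\ v+s\le U}\frac{g(v+s)-g(v)}{g(s)},\qquad R=\frac{g(U)}{g(1)}.$$

Then $1\le K\le R\le KU$, and $K=1$ holds exactly when $g$ is subadditive.

A *β-scheme* is a one-pass algorithm with $m$ independent components, each of which matches with probability exactly $\beta J$ between streams with different identifiers. Section 2.1 gives the full model, which assumes an ideal hash function.

**Theorem 1.** For every such $g$, every $m$ and every $0<\beta<1$, there is a β-scheme that stores an expected number of

$$O\!\left(mK\log^2U\,\Big(\log U+\frac1{1-\beta}\Big)\right)$$

records. For $\beta=1$, an expected number of at most $mR$ records suffices. In both cases the expected number of bits is $O(\log(mRU|D|))$ times the stated bound.

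**Theorem 2.** Let $|D|\ge5mR$ and $0<\beta\le1$. Every β-scheme needs at least $\beta mK/252-1/2$ bits of expected memory. For $\beta=1$ it needs at least $mR/160-1/2$ bits.

For such universes, and up to polylogarithmic factors, the memory per component is therefore $K$ for every fixed $\beta<1$ and $R$ for $\beta=1$.

| weight $g(x)$ | $K$ (fixed $\beta<1$) | $R$ ($\beta=1$) |
|---|---|---|
| $\ln(1+x)$ | $1$ | $\log_2(1+U)$ |
| $x^p$, $0<p<1$ | $1$ | $U^p$ |
| $x$ | $1$ | $U$ |
| $x^p$, $p>1$ | $U^p-(U-1)^p$ | $U^p$ |
| $x$ rounded down to a power of $1+\varepsilon$ | at least $\varepsilon U/(1+\varepsilon)^2$ | at most $U$ |

For raw counts, collision probability $0.99J$ needs polylogarithmic memory per component, whereas $J$ needs $\Omega(U)$. Among powers, the boundary lies at $p=1$, although the total weight can be approximated in small space up to $p=2$ [1, 13]. The last row is the geometric discretization suggested in [8]. It barely changes $J$, but it makes exact hashing of a stream exponentially more expensive.

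The match count of a β-scheme is exactly binomial. Divided by $\beta m$, it estimates $J$ without bias and with variance $J(1-\beta J)/(\beta m)$. Disjoint bags never match. The price is that two streams with the same bag match in each component only with probability $\beta$. This matters mainly when $1-J$ is smaller than $1-\beta$.

## 2 Preliminaries

### 2.1 Streams and Random Numbers

A stream is a nonempty sequence over a finite universe $D$ in which no element occurs more than $U$ times. It carries a read-only identifier, which may be any positive integer. As in [8], an ideal hash function supplies independent random values for distinct keys. Values whose key contains the identifier are called *private*, and the others *shared*.

A β-scheme reads the stream once and outputs $(h_1,\dots,h_m)$, subject to two requirements.

1. For streams $A,B$ with different identifiers, $\Pr(h_j(A)=h_j(B))=\beta J$ for all $j$.
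2. The components $h_1,\dots,h_m$, viewed as random functions of the stream and its identifier, are independent.

Between arrivals, the state of the algorithm is a bit string. The *memory* is the maximum over streams of its expected length. Every prefix is itself a stream, so this bound applies at each moment.

The hash function and the work within one update, including exact real arithmetic, are not charged. We study the work per arrival only for raw counts, in Section 3.3. The marking theorem and the Mecke formula for Poisson processes are used as stated in [16].

### 2.2 Sleeping Counters

Extend $g$ to all integers by $g(x)=0$ for $x<0$ and $g(x)=g(U)$ for $x>U$. Put

$$\omega(s)=\max_{v\in\mathbb Z}\,\big(g(v+s)-g(v)\big).$$

This function is nondecreasing and subadditive, and

$$g(U)/U\le\omega(x)\le Kg(x)\qquad(1\le x\le U).\tag{1}$$

A *sleeping counter* with parameter $q$ wakes up at each occurrence of its element with probability $q$. From then on it counts all occurrences, including the one that woke it. It needs no storage while asleep.

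Let $E_\tau$ be geometric on $\{0,1,\dots\}$ with mean $\tau$. For $q=1/(1+\tau)$, the value of the counter after $x$ occurrences is distributed as $Y=\max(0,x-E_\tau)$.

Inverting the law of such a counter to obtain unbiased estimators is a known technique [4]. We need an estimator with values in $[0,1]$, so that it can be used as a probability. Call $F:[0,\infty)\to[0,1]$ *λ-slow* if $F(0)=0$ and both $e^{\lambda w}F(w)$ and $e^{\lambda w}(1-F(w))$ are nondecreasing. Let $\ell=1+\lceil\log_2U\rceil$.

**Lemma 3.** Let $F$ be λ-slow with $\lambda>0$, and let $f=F\circ g$. There are a distribution for $q$ and a function $G:\mathbb Z\to[0,1]$ with $G(0)=0$ such that, after any number $1\le x\le U$ of occurrences:

- (a) $\mathbb E\,G(Y)=f(x)$.
- (b) $\Pr(Y>0)\le64\,\ell\lambda\,\omega(x)$.
- (c) If $F$ is nondecreasing, then $f\le G$ and $\mathbb E f(Y)\ge2f(x)-1$.

*Proof.* Write $(A_\tau f)(x)=\mathbb Ef(x-E_\tau)$. Let $\mathcal T$ contain those $\tau\in\{1,2,4,\dots,2^{\ell-1}\}$ for which $\theta_\tau:=\lambda\omega(\tau)\le1/4$. Define

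$$\nu_\tau=\frac1{8\ell\theta_\tau},\qquad G=f+\sum_{\tau\in\mathcal T}\nu_\tau\,(f-A_\tau f).$$

Both $f$ and $G$ vanish on the nonpositive integers.

We first bound $G$. Fix $\tau\in\mathcal T$ and write $\theta=\theta_\tau$. Subadditivity of $\omega$ gives $\lambda(g(x)-g(x-E_\tau))\le\theta(1+E_\tau/\tau)$. Moreover,

$$\mathbb E\,e^{\theta(1+E_\tau/\tau)}=\frac{e^\theta}{1-\tau(e^{\theta/\tau}-1)}\le\frac{e^\theta}{2-e^\theta}\le1+4\theta.$$

The last inequality holds at $\theta=0$ and $\theta=1/4$, and in between by convexity. Since $F$ is λ-slow, we obtain

$$A_\tau f\le(1+4\theta)f,\qquad A_\tau(1-f)\le(1+4\theta)(1-f).$$

Equivalently, $-4\theta f\le f-A_\tau f\le4\theta(1-f)$. Summing at most $\ell$ terms yields

$$f/2\le G\le(1+f)/2.\tag{2}$$

Next we choose $q$. On generating functions in a variable $X$, the operator $A_\tau$ is multiplication by $1/(1+\tau\zeta)$, where $\zeta=1-X$. Hence $G$ arises from $f$ through multiplication by

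$$P(\zeta)=1+\sum_{\tau\in\mathcal T}\nu_\tau\frac{\tau\zeta}{1+\tau\zeta}.$$

Let $k=|\mathcal T|$. On the real line, $P'>0$ away from the $k$ poles $-1/\tau$ if $k\ge1$. The function runs from $-\infty$ to $+\infty$ between consecutive poles, and from $-\infty$ to $1$ between the largest pole and $0$. It therefore has $k$ simple negative zeros $-1/\sigma_1,\dots,-1/\sigma_k$. There are no others, because its numerator has degree $k$.

All residues of $1/P$ are positive, as is $1/P(\infty)$. With $\sigma_0=0$, partial fractions give

$$\frac1{P(\zeta)}=\sum_{i=0}^k\frac{\pi_i}{1+\sigma_i\zeta},\qquad\pi_i>0.$$

This also holds for $k=0$. Setting $\zeta=0$ shows $\sum_i\pi_i=1$. Choose $q=1/(1+\sigma_i)$ with probability $\pi_i$. The expansion says $f=\sum_i\pi_iA_{\sigma_i}G$, which is (a).

For (b),

$$\Pr(Y>0)\le\sum_i\pi_i\min\Big(1,\frac x{1+\sigma_i}\Big)\le\sum_i\frac{2\pi_i}{1+\sigma_i/x}=\frac2{P(1/x)}.$$

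Let $\tau$ be the power of two in $[x,2x)$, so that $\omega(\tau)\le2\omega(x)$. If $\tau\in\mathcal T$, then $P(1/x)\ge\nu_\tau/2$, and (b) follows. Otherwise $\lambda\omega(x)>1/8$, and (b) is trivial.

Finally, a nondecreasing $f$ satisfies $A_\tau f\le f$, so $f\le G$. Taking expectations in $f(Y)\ge2G(Y)-1$, which follows from (2), completes (c). ∎

The partial fraction step is a finite instance of the reciprocity between complete Bernstein functions and Stieltjes functions [20].

## 3 HoldMinHash Algorithm

In the Poisson description of weighted minwise hashing [5, 8], each element has random points with a height $u$ and a time $t$. A bag accepts a point if the weight of the element is at least $u$, and it reports the earliest accepted point. This works because

$$\int_0^\infty\mathbb 1(u\le w)\,\mathbb 1(u\le w')\,du=\min(w,w').$$

A sleeping counter cannot evaluate a sharp step. Smoothing the step makes it computable, but the integral then loses mass where $w$ and $w'$ are close. We restore exactly that mass with a small share of oscillating acceptance profiles.

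We may assume $1/2\le\beta<1$. For smaller $\beta$, take the scheme for $1/2$ and replace each component by the stream identifier with probability $1-2\beta$, using independent shared coins. Put

$$c=\frac{1-\beta}{1+\beta}\le\frac13,\qquad a=\frac4c,\qquad\kappa=\frac1{2a+1},\qquad\alpha=\frac a{a+1}.$$

The smooth step at height $u$ is $S_u(w)=1-(u/w)^a$ for $w>u$, and $0$ otherwise. A *profile* is a function $F=S_uM$ with $0<u\le g(U)$. The measure $\mu$ on profiles has two parts.

- *Plain* profiles have intensity $(1-c)\,du$, frequency $b=0$, and $M=1$.
- *Oscillating* profiles have intensity $4c\,du$ and $M(w)=\big(2+\cos(b\ln w+\varphi)\big)/4$. The phase $\varphi$ is uniform. The frequency is $b=akC$, where $C$ is standard Cauchy and $k\ge1$ has probability $(1-\kappa)\kappa^{k-1}$. These three variables are independent.

The use of Cauchy frequencies to represent an exponential kernel is familiar from random Fourier features [19].

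**Lemma 4.** Every profile is λ-slow for $\lambda=(a+|b|)/u$. For $0\le w,w'\le g(U)$,

$$\int F(w)\,d\mu=\alpha(1+c)\,w,\qquad\int F(w)F(w')\,d\mu=\alpha\min(w,w').\tag{3}$$

*Proof.* For $w>u$ we have $0\le S_u'\le\lambda(1-S_u)$. We also have $0\le M+M'/\lambda\le1$. For oscillating profiles this follows from $1/4\le M\le3/4$ and $|M'|\le\lambda/4$. Thus

$$F+F'/\lambda=S_u\,(M+M'/\lambda)+MS_u'/\lambda\in[0,1].$$

As $F$ is continuous and vanishes on $[0,u]$, it is λ-slow.

The first identity follows from $\int S_u(w)\,du=\alpha w$ and $(1-c)+4c/2=1+c$. The second is trivial if a weight is zero, so let $0<w\le w'$ and $r=(w/w')^a$. Then

$$\int S_u(w)S_u(w')\,du=w\Big(1-\frac{1+r}{a+1}+\frac r{2a+1}\Big)=\alpha w\,(1-\kappa r).$$

The Cauchy characteristic function gives

$$\mathbb E\cos\Big(b\ln\frac w{w'}\Big)=\sum_{k\ge1}(1-\kappa)\kappa^{k-1}r^k=\frac{(1-\kappa)r}{1-\kappa r}.$$

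After averaging over the phase, the factors $M(w)M(w')$ therefore contribute

$$(1-c)+4c\left(\frac14+\frac1{32}\cdot\frac{(1-\kappa)r}{1-\kappa r}\right)=\frac1{1-\kappa r},$$

where we used $c(1-\kappa)/8=\kappa$. The product of the two contributions is $\alpha w$. ∎

### 3.1 Signature from Poisson Processes

A *row* is a shared Poisson process of points $(d,F,t)$, with intensity $\mu\times dt$ for each $d\in D$ and $t>0$. A point is named by $d$ and by its rank in time among the points of $d$.

Each point has its own sleeping counter for $d$, chosen by Lemma 3, and a uniform value $V\in(0,1)$. The parameter $q$, the wake-up coins and $V$ are private. The point is *accepted* if $V<G(Y)$. The value of the row is the name of its earliest accepted point.

By Lemma 3(a), stream $A$ accepts a point with probability exactly $F(w_A(d))$. Given the shared points, all decisions are independent, both across points and across identifiers. By the marking theorem and (3), the points accepted by both $A$ and $B$ arrive at rate $\alpha\sum_d\min(w_A(d),w_B(d))$. Those accepted by at least one arrive at rate

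$$\alpha\sum_d\big[(1+c)(w_A(d)+w_B(d))-\min(w_A(d),w_B(d))\big].$$

The row values agree exactly when the first point accepted by either stream is accepted by both. The probability is the ratio of the two rates,

$$p=\frac J{1+c+cJ}.$$

The remaining nonlinearity is removed by concatenating a random number of hashes, as in [15]. Each component is the tuple of values of its own independent rows. Their number is shared and equals $k\ge1$ with probability $(1-c)c^{k-1}$. Hence

$$\Pr(h_j(A)=h_j(B))=\sum_{k\ge1}(1-c)c^{k-1}p^k=\frac{(1-c)p}{1-cp}=\frac{1-c}{1+c}\,J=\beta J.$$

Different components use disjoint randomness and are independent.

The first identity in (3) also shows that a row selects element $d$ with probability exactly $w(d)/\sum_{d'}w(d')$. A row is thus a truly perfect sampler in the sense of [18], for every $g$ considered here.

### 3.2 Discarding Late Points

An accepted point may be rejected again after further occurrences. To discard points safely, we need a permanent form of acceptance.

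Call a plain point *locked* if $V<f(Y)$. Since $f$ is nondecreasing, a locked point stays locked, and by Lemma 3(c) it is always accepted. Let $T$ be the earliest time of a locked point in the row. It never increases, and no point after $T$ can become the value of the row.

We store a *record*, consisting of the name and $Y$, only for awake points with $t\le T$. All their other attributes can be recomputed from the hash function.

> **Algorithm 1: HoldMinHash, update of one row when $d$ arrives.**
>
> 1. Increment $Y$ in every record of $d$. Let $T$ be the earliest time of a locked record, or $\infty$ if there is none.
> 2. Visit the points of $d$ in order of time while $t\le T$. For each point without a record, flip its wake-up coin. On success, create a record with $Y=1$, and set $T\gets t$ if the point is locked.
> 3. Delete all records with $t>T$.
>
> The value of the row is the name of the earliest record with $V<G(Y)$.

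A point with $t\le T$ satisfied this inequality at all earlier moments, so its counter has been simulated faithfully. Sleeping points are rejected because $G(0)=0$. The algorithm therefore returns the value defined in Section 3.1. Step 2 terminates almost surely, since locked points have positive rate by (4) below.

*Proof of Theorem 1.* Consider an element with count $x\ge1$ and weight $w=g(x)$. By Lemma 3(c), its locked points have rate at least

$$(1-c)\int_0^w(2S_u(w)-1)\,du=(1-c)\,\frac{a-1}{a+1}\,w\ge\frac w2.\tag{4}$$

By Lemma 3(b), a point is awake with probability at most $\min(1,y/u)$, where $y=64\,\ell\,\omega(x)(a+|b|)$. The lower bound in (1) gives

$$\int_0^{g(U)}\!\min\Big(1,\frac yu\Big)du\le\min(y,g(U))(1+\ln U)\le64\,\ell\,\omega(x)\big(a+\min(|b|,U)\big)(1+\ln U).$$

Since $\Pr(|C|>t)\le1/t$ and $\mathbb Ek\le2$, oscillating profiles satisfy

$$4c\,\mathbb E\min(|b|,U)\le8ca(1+\ln U)=32(1+\ln U).$$

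Using $\omega(x)\le Kw$, the awake points of the element thus have rate

$$O\big(Kw\log^2U\,(a+\log U)\big).\tag{5}$$

The records of a row are its awake points up to the first locked one. Their number is geometric, with mean equal to the total awake rate divided by the total locked rate. Summing (4) and (5) over the elements bounds this mean by $O(K\log^2U\,(a+\log U))$. As $a\le8/(1-\beta)$ and the expected number of rows is at most $3m/2$, the bound on records follows.

For $\beta=1$, use one row per component, sharp steps with intensity $du$, and $q=1$. A point is accepted and locked when $u\le g(Y)$. This is the usual weighted minwise hash, with exact counts kept only for candidates, as in distinct sampling [11]. Each element seen contributes awake rate $g(U)$ and locked rate at least $g(1)$. A row therefore has at most $R$ records on average.

It remains to count bits. In the process without discarding, the first occurrence of $d$ locks each of its points independently with probability at least $1/(4R)$. For $\beta<1$ this follows from (4), because $\mu$ has total mass at most $2g(U)$. The rank of the first such point has mean at most $4R$, and no later point of $d$ in that row is ever stored.

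Let $H$ be the maximum of these ranks over all rows and elements and of the total number of rows. Then $\mathbb EH=O(mR|D|)$, and a record takes $O(\log(HU|D|))$ bits. The number of records of one component is a geometric sum of independent, identically distributed geometric variables, so it is again geometric. The total number of records therefore has second moment at most twice its squared mean. Cauchy–Schwarz, together with Jensen's inequality for $\ln^2(eH)$, gives the stated number of bits. The stream position, used as a key for the wake-up coins, adds $O(\log(U|D|))$ bits. ∎

The construction treats each element separately. It remains valid if every element has its own weight function $g_d$, with $K$ and $R$ replaced by their maxima. In particular, fixed positive inverse document frequencies cost nothing.

### 3.3 Optimization for Raw Counts

For $g(x)=x$, one wake-up probability per profile suffices. Let $q$ be the smallest power of two that is at least $\min(1,4\lambda)$, and put

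$$\tau=1/q-1,\qquad G(y)=f(y)+\tau\,\big(f(y)-f(y-1)\big).$$

Then $A_\tau G=f$. Also $\tau(e^\lambda-1)\le1/2$, so slowness gives (2). Parts (a) and (c) of Lemma 3 hold as before, and now $\Pr(Y>0)\le qx$. The integral in Section 3.2 gives

$$\Lambda:=\int q\,d\mu=O\big(\log U\,(a+\log U)\big),$$

and the expected number of records drops to $O(m\Lambda)$.

Most points need never be generated. There are $O(\log U)$ values of $q$. For each element and each value, keep the points of all rows in one implicit list ordered by time. Its $k$-th entry can be generated from $O(\log(k+1))$ gamma and beta variates by doubling and recursive splitting.

On an arrival, geometric jumps lead directly to the entries whose wake-up coins succeed. We process these entries in time order across all lists. As in [8], we stop at the maximum $T_{\max}$ of the row thresholds.

Condition on the number $m'$ of rows. After $i$ arrivals, (4) gives $\mathbb ET_{\max}\le2(1+\ln m')/i$. Adding a point cannot increase $T_{\max}$. By the Mecke formula, the $i$-th arrival therefore visits at most $m'\Lambda\,\mathbb ET_{\max}$ entries on average, plus one entry per list beyond the threshold. A stream of length $n$ thus visits

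$$O\big(n\log U+m\Lambda\log(m+1)\log(n+1)\big)$$

list entries in expectation. The term linear in $n$ depends on neither $m$ nor $\beta$.

## 4 Lower Bounds

Both parts of Theorem 2 encode a uniformly random $z\in\{\pm1\}^N$, independent of the hash function, in a prefix of the stream. Let $\Sigma$ be the state after this prefix, and let $e_i$ be the conditional expectation of $z_i$ given $\Sigma$ and the hash function.

A bit with mean $e$ has entropy at most $1-e^2/2$. By subadditivity of entropy, the information in $\Sigma$ about $z$, given the hash function, is at least $\frac12\sum_i\mathbb Ee_i^2$. On the other hand, $\Sigma$ has a prefix-free encoding of length $2|\Sigma|+1$. Hence

$$\mathbb E|\Sigma|\ge\frac14\sum_{i=1}^N\mathbb Ee_i^2-\frac12.\tag{6}$$

A decoder that knows $\Sigma$ and the hash function can continue the stream in any number of ways. It can also compute signatures of reference streams under new identifiers. We use such decoders to bound $\mathbb Ee_i^2$ from below.

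### 4.1 Proportional Collision Probability

Choose $s$ and $v$ attaining $K$, and put

$$w=g(v+s),\qquad\Delta=g(v+s)-g(v),\qquad N=\lceil mw/g(s)\rceil.$$

We use $N$ pairs of elements $d_i^+,d_i^-$ and $m$ filler elements, at most $5mR$ elements in total. The prefix contains $s$ copies of $d_i^{z_i}$ for each $i$.

Fix $i$. The decoder appends $v$ copies of both $d_i^+$ and $d_i^-$, and $v+s$ copies of every filler. Call the resulting stream $A$. The reference bag $B^\pm$ consists of the same fillers, $v+s$ copies of $d_i^\pm$, and $v$ copies of $d_i^\mp$. Thus the bag of $A$ is $B^{z_i}$ together with a disjoint remainder of weight $Z=(N-1)g(s)<mw$. With $Q=(m+2)w$,

$$J(B^+,B^-)=1-\frac{2\Delta}Q,\qquad J(A,B^{z_i})=\frac{Q-\Delta}{Q-\Delta+Z},\qquad J(A,B^{-z_i})=\frac{Q-2\Delta}{Q+Z}.$$

Put $\rho=\beta\Delta/Q\le1/m$. The gap

$$\delta:=\beta\big(J(A,B^{z_i})-J(A,B^{-z_i})\big)\ge\frac{\beta\Delta}{Q+Z}\ge\frac\rho2$$

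does not depend on $z$.

The decoder hashes each reference bag $r=\lceil2/\rho\rceil$ times, always under a new identifier. Let $\psi_j(h)$ be the fraction of runs on $B^+$ whose $j$-th component is $h$, minus the corresponding fraction for $B^-$. Expanding the square gives

$$\mathbb E\sum_h\psi_j(h)^2=2\Big(\frac1r+\Big(1-\frac1r\Big)\beta\Big)-2\beta J(B^+,B^-)\le\frac2r+4\rho\le5\rho.$$

The decoder computes $\Gamma=\sum_j\psi_j(h_j(A))$. Given $z$, the summands are independent. Each has mean $z_i\delta$ and second moment at most $5\rho$. Since $\Gamma$ is a function of $\Sigma$ and the hash function,

$$\mathbb E[e_i\Gamma]=\mathbb E[z_i\Gamma]=m\delta,\qquad\mathbb E\Gamma^2\le m^2\delta^2+5m\rho.$$

Cauchy–Schwarz now yields

$$\mathbb Ee_i^2\ge\frac{m^2\delta^2}{m^2\delta^2+5m\rho}\ge\frac{m\rho}{m\rho+20}\ge\frac{m\rho}{21}\ge\frac{\beta\Delta}{63\,w}.$$

The sum over $i$ is at least $\beta mK/63$. Together with (6), this proves the first part of Theorem 2.

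### 4.2 Unscaled Collision Probability

Now let $\beta=1$. Take $m$ fillers with count $U$, so that their total weight is $Q=mg(U)$, and let $N=\lceil mR/8\rceil$. The prefix consists of the fillers and one copy of $d_i$ for each $i$ with $z_i=+1$.

Fix $z$, $i$ and one component $h$. For $0\le v\le U$, let $B_v$ consist of the fillers and $v$ copies of $d_i$. Each $B_v$ is hashed once under its own identifier. For $v<U$, let $A_v$ be the prefix followed by $v$ copies of $d_i$.

Among $B_v$ and $B_{v+1}$, call $B_{v+1}$ *right* if $z_i=+1$ and $B_v$ right otherwise. The other one is *wrong*. The bag of $A_v$ is the right bag together with a disjoint remainder $C$ of weight $Z\le Q/8$.

We first show that, almost surely, $A_v$ does not match only the wrong bag. The argument follows an idea of Broder and Mitzenmacher [3]. If $C$ is empty, $A_v$ matches the right bag with probability one. Otherwise, hash $C$ under a new identifier. It almost surely matches neither reference, since it is disjoint from both. Moreover,

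$$J(A_v,\text{right})+J(A_v,C)=1.$$

So $A_v$ almost surely matches either the right bag or $C$, and in the second case it matches neither reference.

Whenever $A_v$ matches exactly one of $B_v$ and $B_{v+1}$, the decoder therefore learns $z_i$ without error. Call this a *decision at $v$*. It can happen only if $h(B_v)\ne h(B_{v+1})$, an event of probability

$$p_v=\frac{g(v+1)-g(v)}{Q+g(v+1)}.$$

For either sign of $z_i$, the probability of a decision at $v$ is

$$J(A_v,\text{right})-J(A_v,\text{wrong})\ge\frac{g(v+1)-g(v)}{Q+g(v+1)+Z}\cdot\frac{Q+g(v)}{Q+g(v)+Z}\ge\frac{p_v}{(1+Z/Q)^2}\ge\frac34\,p_v.$$

The probability that some consecutive references differ without a decision is thus at most $\frac14\sum_vp_v\le1/(4m)$. Some consecutive references must differ if $h(B_0)\ne h(B_U)$, which has probability $1/(m+1)\ge1/(2m)$. Each component therefore produces a decision with probability at least $1/(4m)$.

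By independence of the components, $z_i$ is learned with probability at least $1-e^{-1/4}>1/5$. On that event $|e_i|=1$. Inequality (6) gives

$$\mathbb E|\Sigma|\ge\frac N{20}-\frac12\ge\frac{mR}{160}-\frac12,$$

which completes the proof of Theorem 2. ∎

## 5 Conclusion

With an ideal hash function and stream identifiers, signatures with independent components and an exact collision law can be computed from insertion-only streams without a full table of counts. For a fixed factor $\beta<1$ and a large universe, the memory is determined, up to polylogarithmic factors, by how far the weight function is from being subadditive. For $\beta=1$ it is determined by the ratio of the largest to the smallest positive weight.

We have not determined the optimal logarithmic factors or, for general $g$, the transition between the two regimes as $\beta$ tends to one. Deletions are not covered, and the algorithm has not been evaluated experimentally.
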